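# A Short Convergence Proof for Inversion-Free Natural Gradient Descent on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Draca, Matsubara and Tran introduced a natural gradient method that transports a running estimate of the Fisher information along a Riemannian manifold. Their main theorem gives the almost-sure rate $O(\log s/s^\alpha)$ for the squared error when the step size exponent satisfies $\alpha>2/3$, and a slower rate otherwise. We give a short, self-contained proof. It applies an elementary scalar drift inequality to the error measured in the Hessian norm, and needs no expansion in random matrix products and no convergence theorem for stochastic approximation. Under the same hypotheses it gives $O(\log s/s^\alpha)$ for every $\alpha\in(1/2,1)$. We also recover their global convergence theorem, and obtain a faster rate for the Fisher approximation on the whole range of $\alpha$.

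## 1 Introduction

This paper concerns the minimisation of an objective $\mathcal L$ over a family of densities $\{q_\theta:\theta\in\mathcal M\}$, where $\mathcal M$ is a Riemannian manifold. The natural gradient method (Amari, 1998) preconditions each step by the inverse Fisher information. Its inversion-free variants replace that operator by an estimate built from rank-one updates (Amari et al., 2000; Godichon-Baggioni et al., 2024). Draca, Matsubara and Tran (2026), henceforth DMT, carried this construction to manifolds. For step sizes of order $s^{-\alpha}$, their main result (Theorem 5.6) states that for every $\delta>0$

$$
d(\theta_s,\theta^*)^2=O\left(\max\left\{\frac{\log s}{s^\alpha},\ \frac{(\log s)^{4+\delta}}{s^{4\alpha-2}}\right\}\right)\qquad\text{a.s.}\tag{1.1}
$$

Their proof is the only one we know, and it follows the pattern used for Euclidean stochastic Newton methods (Boyer and Godichon-Baggioni, 2023). The iteration is linearised in $T_{\theta^*}\mathcal M$ as in Tripuraneni et al. (2018), which requires several comparisons between vector transport and parallel transport. It is then unrolled into three terms weighted by products of random operators. The noise term is handled by adapting the proof of Theorem 6.1 of Cénac et al. (2020). The remainder is handled by a further recursion, which produces the second term in (1.1).

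Our contribution is a proof that avoids these steps. We follow a single real number, the length of the error in the Hessian norm multiplied by $\sqrt{s^\alpha\log s}$. Its increments tend to zero, and it drifts downwards whenever it exceeds a multiple of $\log s$. A short supermartingale argument shows that it is $O(\log s)$, which is (1.1) without the second term. The required eigenvalue bounds come from pulling the Fisher approximation back to the initial tangent space, where it is an ordinary sum. The same representation gives a rate for the Fisher approximation when $\alpha\le 2/3$, a case that DMT leave open.

The ingredients have precedents. Our drift lemma combines the drift method of Hajek (1982) with an exponential supermartingale of the kind used by Freedman (1975). Related arguments give concentration bounds for stochastic approximation in Law et al. (2022) and Chen et al. (2023), and Pham et al. (2025) study scalar recursions with bounded or sub-Gaussian noise. The use of the objective, or its quadratic part, as a Lyapunov function for all preconditioners at once is standard; see Bottou et al. (2018) and the mean-square bound of An and Huo (2026, Proposition 2.1). The order $\log s/s^\alpha$ is classical in Euclidean space (Pelletier, 1998). From DMT we keep two ideas: the distortions caused by transport are summable, and the Fisher approximation splits into a conditional mean and a martingale.

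Section 2 fixes notation and recalls the algorithm. Section 3 states the assumptions and results, and Section 4 concludes. Complete proofs appear in the Supplementary Material.

## 2 Background

### 2.1 Geometric preliminaries

Let $\mathcal M$ be a smooth $N$-dimensional Riemannian manifold with distance $d$. Write $\Gamma_{x,y}$ for geodesic parallel transport and $A^*$ for the adjoint of a linear map $A$. A *retraction* is a smooth map $\mathcal R:T\mathcal M\to\mathcal M$ with $\mathcal R_x(0)=x$ and $D\mathcal R_x(0)=\mathrm{Id}$. It is *second order* if $d(\mathcal R_x(v),\exp_x(v))=O(\|v\|^3)$.

By the inverse function theorem, $\mathcal R_x^{-1}(y)$ is defined and smooth for $(x,y)$ near the diagonal. There $\|\mathcal R_x^{-1}(y)\|\asymp d(x,y)$, uniformly for $x$ in a compact set. A set $\mathcal X$ is *totally retractive* if, for some $\rho>0$ and all $x\in\mathcal X$, the map $\mathcal R_x$ sends $\{\|v\|<\rho\}$ diffeomorphically onto a set containing $\mathcal X$. The transport

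$$
\mathcal T_{x,y}:=D\mathcal R_x(\mathcal R_x^{-1}(y)):T_x\mathcal M\to T_y\mathcal M
$$

is thus defined and invertible near the diagonal, and also for all $x,y$ in a totally retractive set.

### 2.2 Fisher information

Write $(u\otimes u)w=\langle u,w\rangle u$. The Fisher information operator is

$$
I_F(\theta):=\mathbb E_{Y\sim q_\theta}\big[\nabla_\theta\log q_\theta(Y)\otimes\nabla_\theta\log q_\theta(Y)\big].
$$

Throughout, $\mathcal L$ is differentiable and $q_\theta(y)$ is continuously differentiable in $\theta$. The latter property is used only to obtain

$$
\liminf_{\theta\to\theta^*}\lambda_{\min}(I_F(\theta))\ \ge\ \lambda_{\min}(I_F(\theta^*)).\tag{2.1}
$$

Indeed, $\langle u,I_F(\theta)u\rangle=\int_{\{q_\theta>0\}}(Dq_\theta[u])^2/q_\theta$ is lower semicontinuous in $(\theta,u)\in T\mathcal M$ by Fatou's lemma. Compactness of the unit sphere then gives (2.1).

This convention lies within the setting of DMT. Their Section 3 differentiates $\log q_\theta$ twice, and their proof of (1.1) relies on a lemma that assumes $I_F$ continuous near $\theta^*$. Either property gives (2.1), and so either is enough here.

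### 2.3 The inversion-free algorithm

Fix $\theta_{-1}=\theta_0\in\mathcal M$ and $H_0=\epsilon\,\mathrm{Id}$ with $\epsilon>0$. At step $s\ge0$, draw $\bar y_{s+1}\sim q_{\theta_s}$ and let $\phi_{s+1}=\nabla_\theta\log q_{\theta_s}(\bar y_{s+1})$. Then draw a stochastic gradient $\hat g_{s+1}\in T_{\theta_s}\mathcal M$, and set

$$
H_{s+1}=A_sH_sA_s^*+\phi_{s+1}\otimes\phi_{s+1},\qquad A_s:=\mathcal T_{\theta_s,\theta_{s-1}}^{-1},\qquad \mathbf H_{s+1}:=\frac{H_{s+1}}{s+1},\tag{2.2}
$$

$$
\theta_{s+1}=\mathcal R_{\theta_s}(v_{s+1}),\qquad v_{s+1}:=-\tau_{s+1}\mathbf H_{s+1}^{-1}\hat g_{s+1}.\tag{2.3}
$$

This is Algorithm 1 of DMT, which stores $H_s^{-1}$ and implements (2.2) by the Sherman–Morrison formula. Every $H_s$ is self-adjoint and positive definite.

## 3 Convergence Analysis

The following are Assumptions 5.1–5.4 of DMT.

**Assumption 3.1.** We have $\nabla\mathcal L(\theta_s)=\mathbb E_{Y\sim p}[g(Y;\theta_s)]$ for a distribution $p$ that may depend on $\theta_s$. The estimate is $\hat g_{s+1}=B^{-1}\sum_{i=1}^Bg(y_{s+1,i};\theta_s)$, with fresh samples $y_{s+1,i}\sim p$.

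**Assumption 3.2.** The retraction is second order, and the iterates lie in a compact, totally retractive set $\mathcal X$.

**Assumption 3.3.** The step sizes are $\tau_s=c_\alpha(c_\alpha'+s)^{-\alpha}$, with $c_\alpha,c'_\alpha>0$ and $\alpha\in(1/2,1)$.

**Assumption 3.4.** For some $\beta\in[0,\alpha-1/2)$, we have $\|\mathbf H_s^{-1}\|=O(s^\beta)$ almost surely.

We begin with the global result, which is Theorem 5.5 of DMT.

**Theorem 3.5.** *Suppose that Assumptions 3.1–3.4 and the following conditions hold.*

1. *The objective is $L_0$-smooth with respect to $\mathcal R$, so that $\mathcal L(\mathcal R_x(v))\le\mathcal L(x)+\langle\nabla\mathcal L(x),v\rangle+\frac{L_0}2\|v\|^2$ whenever $x,\mathcal R_x(v)\in\mathcal X$.*
2. *There is a point $\theta^*$ with $\nabla\mathcal L(\theta^*)=0$.*
3. *For constants $C_0,C_1$ and all visited $\theta$, $\ \mathbb E_{p}\|g(Y;\theta)\|^2\le C_0+C_1(\mathcal L(\theta)-\mathcal L(\theta^*))$.*
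4. *For constants $C_0',C_1'$ and all visited $\theta$, $\ \mathbb E_{q_\theta}\|\nabla_\theta\log q_\theta(Y)\|^4\le C_0'+C_1'(\mathcal L(\theta)-\mathcal L(\theta^*))^2$.*

*Then almost surely $\mathcal L(\theta_s)$ has a finite limit, and $\min_{k\le s}\|\nabla\mathcal L(\theta_k)\|^2=o(s^{-(1-\alpha)})$.*

The proof is in Appendix C. The main theorem has the hypotheses of Theorem 5.6 of DMT, and its conclusion implies (1.1).

**Theorem 3.6.** *Suppose that Assumptions 3.1–3.4, conditions (3) and (4) of Theorem 3.5, and the following conditions hold.*

1. *$\theta_s\to\theta^*$ almost surely.*
2. *$\mathcal L$ is twice differentiable near $\theta^*$, and $\nabla\mathcal L(\theta^*)=0$.*
3. *$\nabla^2\mathcal L(\theta^*)$ and $I_F(\theta^*)$ are positive definite.*
4. *For some $\eta>1/\alpha-1$, constants $C_{\eta,0},C_{\eta,1}$ and all $\theta\in\mathcal X$,*
$$\mathbb E_p\|g(Y;\theta)\|^{2+2\eta}\le C_{\eta,0}+C_{\eta,1}|\mathcal L(\theta)-\mathcal L(\theta^*)|^{1+\eta}.$$

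*Then, for every $\alpha\in(1/2,1)$,*

$$
d(\theta_s,\theta^*)^2=O\left(\frac{\log s}{s^\alpha}\right)\qquad\text{a.s.}
$$

The proof is in Appendix D. Our last result concerns the Fisher approximation.

**Theorem 3.7.** *Under the conditions of Theorem 3.6, suppose that $\|\Gamma_{\theta,\theta^*}I_F(\theta)\Gamma_{\theta^*,\theta}-I_F(\theta^*)\|=O(d(\theta,\theta^*))$ near $\theta^*$. Then, for every $\alpha\in(1/2,1)$ and $0<\gamma<\min\{2\alpha-1,\alpha/2\}$,*

$$
\|\Gamma_{\theta_s,\theta^*}\mathbf H_{s+1}\Gamma_{\theta^*,\theta_s}-I_F(\theta^*)\|=o(s^{-\gamma})\qquad\text{a.s.}
$$

The proof is in Appendix E. For $\alpha\in(2/3,1)$ the choice $\gamma=3\alpha/2-1$ is admissible. Theorem 3.7 therefore contains Theorem 5.7 of DMT, whose rate is $O((\log s)^{1+\delta}/s^{3\alpha/2-1})$.

*Remark 3.8.* The choice of norm matters. Appendix D of DMT deduces $\|\mathrm{Id}-\tau PS\|\le1-c\tau$ from eigenvalue bounds on a preconditioner $P$ and a Hessian $S$, but such bounds alone do not give this. For $P=\mathrm{diag}(1,9)$ and $S=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, the matrix $PS+SP$ has determinant $-28$, so $\|\mathrm{Id}-\tau PS\|>1$ for all $\tau>0$. In the norm defined by $S$, every positive definite $P$ gives a contraction for small $\tau$.

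## 4 Conclusion

The rate of inversion-free natural gradient descent follows from two-sided eigenvalue bounds and a scalar drift inequality. The threshold $\alpha=2/3$ is not needed, either for the iterates or for the consistency of the Fisher approximation. Appendix D uses only that $\mathbf H_{s+1}$ is self-adjoint, positive definite, known before $\hat g_{s+1}$ is drawn, and almost surely bounded together with its inverse. It therefore applies to any preconditioner with these properties, whether or not it converges.

## Supplementary Material

Appendices A, B and D make up the proof of the main theorem. Appendices C and E prove the two companion results.

Let $\mathcal F_s$ be generated by all samples drawn before $\hat g_{s+1}$, including $\bar y_{s+1}$, and write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. Both $\theta_s$ and $\mathbf H_{s+1}$ are $\mathcal F_s$-measurable. Since $\mathcal L$ is bounded on $\mathcal X$, every moment appearing in the hypotheses is bounded by a deterministic constant $M$. By convexity, the bounds for $g$ also hold conditionally for $\hat g_{s+1}$. In estimates along the trajectory, the constants $c,C>0$ and the meaning of "large $s$" may depend on the sample path and change from line to line.

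### A Helpful Results

The first lemma is a standard form of martingale convergence.

**Lemma A.1.** *Let $(\mathcal G_s)$ be a filtration, and let $D_s$ be $\mathcal G_{s+1}$-measurable vectors in a Euclidean space. If*

$$\sum_s\Big(\big\|\mathbb E[D_s\mid\mathcal G_s]\big\|+\mathbb E[\|D_s\|^2\mid\mathcal G_s]\Big)<\infty\qquad\text{a.s.},$$

*then $\sum_sD_s$ converges almost surely.*

*Proof.* Subtract the conditional means, which are summable. Stop the series just before the sum of conditional second moments exceeds an integer $K$. The result is an $L^2$-bounded martingale, so it converges. Almost every path is never stopped for some $K$. ∎

The next lemma is the only place where the second-order property is used; compare Tripuraneni et al. (2018, Lemma 6).

**Lemma A.2.** *In normal coordinates centred at $x$, the matrix of $\mathcal T_{x,y}$ is $I+O(d(x,y)^2)$ as $d(x,y)\to0$. The singular values of $\mathcal T_{x,y}$ are $1+O(d(x,y)^2)$. Both bounds are uniform in $x\in\mathcal X$.*

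*Proof.* The map $h_x(v)=\exp_x^{-1}(\mathcal R_x(v))$ is smooth in $(x,v)$ for small $v$, and equals $v+O(\|v\|^3)$. Hence $D^2h_x(0)=0$, and $Dh_x(v)=I+O(\|v\|^2)$ uniformly on $\mathcal X$. At $v=\mathcal R_x^{-1}(y)$ this is the matrix of $\mathcal T_{x,y}$. The second claim follows because the metric at $y$ is $I+O(d(x,y)^2)$ in these coordinates. ∎

The last lemma supplies the rate. Its constant $K$ may depend on the whole path, so applying it requires no localisation.

**Lemma A.3.** *Let $(Y_s)$ be non-negative, square integrable and adapted to $(\mathcal F_s)$. Put $X_s=Y_{s+1}-Y_s$ and $b_s=\mathbb E_s[X_s+X_s^2]$. Suppose that almost surely there is a finite $K>0$ such that, for all large $s$,*

$$
X_s\le1,\qquad\text{and}\qquad b_s\le-1/s\ \text{ whenever }\ Y_s>K\log s.
$$

*Then $Y_s=O(\log s)$ almost surely.*

*Proof.* For every real $x$ we have $e^{\min(x,1)}\le1+x+x^2$. Hence $\mathbb E_se^{\min(X_s,1)}\le1+b_s\le e^{b_s}$, and for each $m$ the sequence

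$$
\exp\Big(\sum_{s=m}^{n-1}\big(\min(X_s,1)-b_s\big)\Big),\qquad n\ge m,
$$

is a non-negative supermartingale starting at $1$. By Ville's maximal inequality, the probability that it ever exceeds $m^2$ is at most $m^{-2}$. Since $X_s\le1$ eventually, the Borel–Cantelli lemma shows that almost surely

$$
Y_n\le Y_m+2\log m+\sum_{s=m}^{n-1}b_s\qquad\text{for all large }m\text{ and all }n\ge m.\tag{A.1}
$$

Fix such a path, and call $s$ *low* if $Y_s\le K\log s$. There are infinitely many low times, since otherwise (A.1) would give $Y_n\to-\infty$. For large $n$, let $m-1$ be the last low time strictly before $n$. Then $m$ is also large, and $b_s\le0$ for $m\le s<n$. By (A.1),

$$
Y_n\le Y_{m-1}+1+2\log m\le(K+2)\log n+1.\qquad∎
$$

### B Eigenvalue Bounds for the Fisher Approximation

Let $U_s:=A_s\cdots A_0:T_{\theta_0}\mathcal M\to T_{\theta_s}\mathcal M$ be the accumulated transport, where $A_0=\mathrm{Id}$.

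**Lemma B.1.** *Suppose that Assumptions 3.1–3.4 and conditions (3) and (4) of Theorem 3.5 hold, and let $0\le\gamma<1/2$. Then almost surely $\sum_s\|v_s\|^2<\infty$, the sequences $U_s$, $U_s^{-1}$ and $\mathbf H_s$ are bounded, and*

$$
U_s^{-1}\mathbf H_{s+1}U_s^{-*}=\frac1{s+1}\sum_{k=0}^sU_k^{-1}I_F(\theta_k)U_k^{-*}+o(s^{-\gamma}).\tag{B.1}
$$

*If moreover $\theta_s\to\theta^*$ and $I_F(\theta^*)$ is positive definite, then $\mathbf H_s^{-1}$ is almost surely bounded.*

*Proof.* We have $\|v_s\|^2\le Cs^{2\beta-2\alpha}\|\hat g_s\|^2$, and $\sum_ss^{2\beta-2\alpha}\|\hat g_s\|^2$ has finite mean. Thus $\sum_s\|v_s\|^2<\infty$. Each $A_s$ is invertible, and by Lemma A.2 its singular values are $1+O(\|v_s\|^2)$ for large $s$. The products $U_s$ and $U_s^{-1}$ are therefore bounded.

Pulled back by $U_s$, the recursion (2.2) telescopes:

$$
U_s^{-1}H_{s+1}U_s^{-*}=\epsilon\,\mathrm{Id}+\sum_{k=0}^sU_k^{-1}(\phi_{k+1}\otimes\phi_{k+1})U_k^{-*}.
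$$

Let $D_k=U_k^{-1}\big(\phi_{k+1}\otimes\phi_{k+1}-I_F(\theta_k)\big)U_k^{-*}$. Given the samples drawn before $\bar y_{k+1}$, it has mean zero and second moment at most $M\|U_k^{-1}\|^4$ in the Hilbert–Schmidt norm. By Lemma A.1, $\sum_k(k+1)^{\gamma-1}D_k$ converges. Kronecker's lemma gives $\sum_{k\le s}D_k=o(s^{1-\gamma})$, which proves (B.1).

The summands in (B.1) are positive semidefinite, and they are bounded because $\|I_F(\theta_k)\|\le\sqrt M$. Hence $\mathbf H_s$ is bounded. Under the additional hypotheses, (2.1) shows that their least eigenvalues are at least $\lambda_{\min}(I_F(\theta_k))/\|U_k\|^2\ge c$ for large $k$. Hence $\mathbf H_s^{-1}$ is bounded. ∎

### C Proof of Theorem 3.5

Write $g_s=\nabla\mathcal L(\theta_s)$, so that $\|g_s\|^2\le M$. Smoothness gives

$$
\mathcal L(\theta_{s+1})\le\mathcal L(\theta_s)-\tau_{s+1}\langle g_s,\mathbf H_{s+1}^{-1}g_s\rangle+e_s,\qquad e_s:=\langle g_s,v_{s+1}-\mathbb E_sv_{s+1}\rangle+\tfrac{L_0}2\|v_{s+1}\|^2.
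$$

Since $\mathbb E_s\|v_{s+1}\|^2=O(s^{2\beta-2\alpha})$, Lemmas A.1 and B.1 show that $\sum_se_s$ converges. The sequence $\mathcal L(\theta_s)-\sum_{k<s}e_k$ is therefore non-increasing and bounded below. Thus $\mathcal L(\theta_s)$ converges and, as $\mathbf H_s$ is bounded, $\sum_s\tau_{s+1}\|g_s\|^2<\infty$. Finally,

$$
s^{1-\alpha}\min_{k\le s}\|g_k\|^2\le C\sum_{s/2\le k\le s}\tau_{k+1}\|g_k\|^2\to0.\qquad∎
$$

### D Proof of Theorem 3.6

#### D.1 The one-step estimate

At a critical point, the Hessian in any chart represents the Riemannian Hessian. We may therefore choose coordinates $z$, centred at $\theta^*$, in which the Hessian matrix of $\mathcal L$ at $\theta^*$ is the identity. Multiplying by a cutoff equal to $1$ near $\theta^*$, we regard $z$ as a smooth, compactly supported map $\mathcal M\to\mathbb R^N$.

Put $f=\frac12|z|^2$. Near $\theta^*$, the vector of partial derivatives of $f$ is $z$, and that of $\mathcal L$ is $z+o(|z|)$. So as $\theta\to\theta^*$,

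$$
\nabla\mathcal L=\nabla f+o(|z|),\qquad\|\nabla f\|\asymp|z|\asymp d(\theta,\theta^*).\tag{D.1}
$$

There is also a deterministic $L$ such that, for all $x\in\mathcal X$ and $v\in T_x\mathcal M$,

$$
|z(\mathcal R_x(v))-z(x)|\le L\|v\|,\qquad f(\mathcal R_x(v))\le f(x)+\langle\nabla f(x),v\rangle+L\|v\|^2.\tag{D.2}
$$

For $\|v\|\le1$ this is Taylor's theorem on a compact set. For $\|v\|>1$ it holds because $z$ and $\nabla f$ are bounded.

By Lemma B.1, $\mathbf H_s$ and $\mathbf H_s^{-1}$ are bounded. Since $\theta_s\to\theta^*$, (D.1) gives, for large $s$,

$$
\langle\nabla f(\theta_s),\mathbf H_{s+1}^{-1}\nabla\mathcal L(\theta_s)\rangle\ge\frac{\|\nabla f(\theta_s)\|^2}{\|\mathbf H_{s+1}\|}-o(f(\theta_s))\ge cf(\theta_s).
$$

We have $\mathbb E_sv_{s+1}=-\tau_{s+1}\mathbf H_{s+1}^{-1}\nabla\mathcal L(\theta_s)$ and $\mathbb E_s\|v_{s+1}\|^2\le M\tau_{s+1}^2\|\mathbf H_{s+1}^{-1}\|^2$. Taking conditional expectations in (D.2) therefore yields, for large $s$,

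$$
\mathbb E_sf(\theta_{s+1})\le(1-cs^{-\alpha})f(\theta_s)+Cs^{-2\alpha}.\tag{D.3}
$$

#### D.2 The rescaled error

For $s\ge2$ define

$$
a_s=\sqrt{s^\alpha\log s},\qquad Y_s=a_s|z(\theta_s)|,\qquad X_s=Y_{s+1}-Y_s.
$$

Each $Y_s$ is a bounded random variable, and $a_{s+1}/a_s=1+O(1/s)$. We check the two hypotheses of Lemma A.3.

*Increments.* By (D.2), $|X_s|\le La_{s+1}\|v_{s+1}\|+(a_{s+1}-a_s)\sup|z|$. Hence, for a deterministic $L'$,

$$
X_s^2\le L'\big(1+\|\mathbf H_{s+1}^{-1}\|^2\big)\,\frac{\log s}{s^\alpha}\,\big(1+\|\hat g_{s+1}\|^2\big).\tag{D.4}
$$

As $\alpha(1+\eta)>1$, condition (4) of the theorem shows that $\sum_s\big[s^{-\alpha}(\log s)(1+\|\hat g_{s+1}\|^2)\big]^{1+\eta}$ has finite mean. Its terms therefore tend to zero, and so $X_s\to0$ almost surely.

*Drift.* Multiply (D.3) by $2a_{s+1}^2$. Since $1/s=o(s^{-\alpha})$, we obtain, for large $s$,

$$
2Y_s\,\mathbb E_sX_s\le\mathbb E_sY_{s+1}^2-Y_s^2\le s^{-\alpha}\big(C\log s-cY_s^2\big).
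$$

When $Y_s\ge1$, divide by $2Y_s$ and add the bound $\mathbb E_sX_s^2\le Cs^{-\alpha}\log s$ from (D.4). With new constants,

$$
\mathbb E_s[X_s+X_s^2]\le s^{-\alpha}\big(C\log s-cY_s\big).
$$

Set $K=\max\{1,(C+1)/c\}$. If $s$ is large and $Y_s>K\log s$, the right-hand side is at most $-s^{-\alpha}\log s\le-1/s$.

Lemma A.3 now gives $Y_s=O(\log s)$. By (D.1),

$$
d(\theta_s,\theta^*)^2=O\big(Y_s^2/a_s^2\big)=O\big(\log s/s^\alpha\big)\qquad\text{a.s.}\qquad∎
$$

### E Proof of Theorem 3.7

In view of (B.1), the task is to find the rate at which $U_s$ converges. Take an orthonormal basis of $T_{\theta_0}\mathcal M$, and normal coordinates on a small ball $V$ about $\theta^*=0$. For large $s$ we have $\theta_s\in V$, and we treat all operators as matrices. Theorem 3.6 gives $|\theta_s|^2=O(s^{-\alpha}\log s)$, and in particular $|\theta_s|=o(s^{-\gamma})$.

Let $\Lambda(x,y)$ be the matrix of $\mathcal T_{y,x}^{-1}$, which is smooth on $V\times V$. We have $\Lambda(x,x)=I$, so $\partial_1\Lambda+\partial_2\Lambda=0$ on the diagonal. By Lemma A.2, $\Lambda(x,0)=I+O(|x|^2)$, so $\partial_1\Lambda(0,0)=0$. Consequently

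$$\Omega(x):=\partial_2\Lambda(x,x)=O(|x|).$$

Since $U_{s+1}=\Lambda(\theta_s,\theta_{s+1})U_s$ and $\theta_{s+1}=\theta_s+v_{s+1}+O(\|v_{s+1}\|^2)$, Taylor's theorem gives, for large $s$,

$$
U_{s+1}-U_s=D_s+O(\|v_{s+1}\|^2),\qquad D_s:=\Omega(\theta_s)[v_{s+1}]\,U_s.
$$

We set $D_s=0$ when $\theta_s\notin V$. Then $D_s$ is linear in $v_{s+1}$, with $\mathcal F_s$-measurable coefficients of size $O(|\theta_s|)$. Also $\|\mathbb E_sv_{s+1}\|=O(s^{-\alpha}|\theta_s|)$ and $\mathbb E_s\|v_{s+1}\|^2=O(s^{-2\alpha})$. Hence

$$
\|\mathbb E_sD_s\|=O(s^{-2\alpha}\log s),\qquad\mathbb E_s\|D_s\|^2=O(s^{-3\alpha}\log s).
$$

The conditions on $\gamma$ give $\gamma-2\alpha<-1$ and $2\gamma-3\alpha<-1$, so $\sum_ss^\gamma D_s$ converges by Lemma A.1. Moreover $\sum_ss^\gamma\|v_{s+1}\|^2<\infty$, because $\sum_ss^{\gamma-2\alpha}\|\hat g_{s+1}\|^2$ has finite mean. Thus the tails $t_k=\sum_{j\ge k}j^\gamma(U_{j+1}-U_j)$ exist and tend to zero. Summation by parts shows that $U_s$ has a limit $U$, with

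$$
\|U-U_s\|=\Big\|\sum_{k\ge s}k^{-\gamma}(t_k-t_{k+1})\Big\|\le2s^{-\gamma}\sup_{k\ge s}\|t_k\|=o(s^{-\gamma}).
$$

The limit is invertible because $U_s^{-1}$ is bounded.

The matrices of the metric at $x$ and of $\Gamma_{x,\theta^*}$ are $I+O(|x|)$, so the Lipschitz hypothesis reads $I_F(x)=I_F(\theta^*)+O(|x|)$. The $k$-th summand of (B.1) is therefore $U^{-1}I_F(\theta^*)U^{-\top}+o(k^{-\gamma})$. Since $\gamma<1/2$, averaging in (B.1) gives

$$
\mathbf H_{s+1}=U_s\big(U^{-1}I_F(\theta^*)U^{-\top}+o(s^{-\gamma})\big)U_s^*=I_F(\theta^*)+o(s^{-\gamma}).
$$

Conjugation by $\Gamma_{\theta_s,\theta^*}=I+o(s^{-\gamma})$ preserves this estimate. ∎
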